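# How Many Local Scales Does the Horseshoe Need?

Claude

*Autonomous unpublished manuscript*

## Abstract

The horseshoe prior gives each of $p$ normal means its own random scale. We ask how far this number can be reduced when at most $s$ means are nonzero and the noise variance is known. We construct a prior whose $p$ variances are rational functions of $s$ independent Cauchy variables. Every mean has exactly a horseshoe distribution, and for $s=o(p)$ the posterior mean attains the minimax risk $\{2+o(1)\}s\log(p/s)$. A random number of variables gives the same risk when $s$ is unknown.

We then prove lower bounds for conditionally independent normal priors, valid for every distribution of the latent variables. If $s$ is fixed and the variances are rational functions of fixed degree, fewer than $s$ variables force a worst-case risk of order $p$. If $s$ and the degree are $p^{o(1)}$, the minimax rate requires $\{1-o(1)\}s$ variables. If the variances are products of powers of shared scales, the least number of scales is exactly $2s+1$ when $s^3\log p=o(p)$, and is $2s+1-o(s)$ whenever $s=o(p)$.

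**Keywords:** Boole's identity; minimax risk; neighborly polytopes; normal scale mixtures; sparsity.

## 1 Introduction

### 1.1 The proposed prior

Let $y\sim N(\theta,I_p)$ with $p\ge2$, and consider priors under which the $\theta_i$ are independent $N(0,\lambda_i^2)$ given the scales. Write

$$v_i=\lambda_i^2,\qquad \kappa_i=1/(1+v_i),\qquad w_i=1-\kappa_i .$$

The posterior mean is $\hat\theta_i=\bar w_iy_i$, where $\bar w_i=E(w_i\mid y)$. We judge it by

$$R_s=\sup_{\|\theta\|_0\le s}E_\theta\|\hat\theta-\theta\|^2,\qquad 1\le s\le p .$$

Throughout, $c$ and $C$ are positive absolute constants that may change from line to line. Every estimator satisfies

$$R_s\ge c\,s\log(ep/s) \tag{1}$$

(Birgé and Massart, 2001). When $s/p\to0$, the minimax risk is $\{2+o(1)\}s\log(p/s)$ (Donoho et al., 1992; Johnstone, 2019, Chapter 8).

Carvalho, Polson and Scott (2010) separate global shrinkage rules, which have one random scale, from local rules, which have $p$. Their horseshoe draws the $\lambda_i$ independently from the half-Cauchy law $C^+(0,\tau)$. Our subject is the range between one scale and $p$.

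Place the coordinates at the integer points of a circle of circumference $p$, and set

$$u_1,\dots,u_k\ \overset{\text{iid}}{\sim}\ \text{Unif}(0,p),\qquad
f(x)=\frac1p\sum_{l=1}^k\cot\frac{\pi(x-u_l)}{p},\qquad \lambda_i=|f(i)| . \tag{2}$$

We call this the *angular horseshoe* with $k$ angles. It has no atoms and no inclusion indicators. A coordinate escapes shrinkage when a pole of $f$ moves close to it.

The paper has two themes.

**Sufficiency of few scales:** With $k=s$ angles, the prior (2) has exact horseshoe marginals and attains the minimax risk, including its constant, whenever $s=o(p)$.

**Necessity of that many:** With fewer than $s$ latent variables, no rational model of moderate degree attains the minimax rate, in the ranges given in Corollary 10. If the scales may only be multiplied together, as global and local scales usually are, the threshold moves to $2s+1$.

### 1.2 The distribution of the scales

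The scales in (2) are half-Cauchy in two senses: over repeated draws of the angles, and approximately across the coordinates of every single draw.

**Theorem 1.** *Let $k\ge1$ and $\tau=k/p$.*

*(a) Each $\lambda_i$ has law $C^+(0,\tau)$, so each $\theta_i$ has the horseshoe density with global scale $\tau$.*

*(b) For every choice of non-integer $u_1,\dots,u_k$ and every $t>0$,*
$$\Big|\#\{i:\lambda_i>t\}-\frac{2p}{\pi}\arctan\frac{\tau}{t}\Big|\le k .$$

*(c) For every such choice, $\sum_iw_i\le2k$.*

*Proof.* See the appendix. □

Carvalho, Polson and Scott interpret $\tau$ as an analogue of the prior inclusion probability. Here $p\tau$ is the number of poles.

### 1.3 Relationship with earlier work

1. *Independent local scales.* Van der Pas, Kleijn and van der Vaart (2014) proved the minimax rate for the horseshoe, and Ghosh and Chakrabarti (2017) obtained the exact constant. Van der Pas, Szabó and van der Vaart (2017) treated unknown sparsity. Song (2020) and Han (2026) give finer comparisons. All these results use $p$ local scales that are independent given a global one.

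2. *One global scale.* Bhattacharya et al. (2012) showed that a purely global normal scale mixture has suboptimal posterior concentration. We know of no earlier risk lower bound in terms of the number of shared scales.

3. *Discrete mixtures.* Two-group priors attain the minimax rate (Johnstone and Silverman, 2004; Castillo and van der Vaart, 2012). With $s$ active coordinates they use $s$ slab variances together with a discrete label taking $\binom ps$ values. In (2), the same $s$ continuous variables determine both the locations and the sizes.

4. *Shared and dependent scales.* Products of shared scales appear in Griffin and Brown (2017). Dependent log-scales appear in Kowal, Matteson and Ruppert (2019). Those models express known structure among the coefficients, whereas our supports are arbitrary.

5. *Cauchy identities.* The identity behind Theorem 1(b) goes back to Boole (1857). See Pitman and Williams (1967) and Letac (1977) for its probabilistic form.

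6. *Neighborly polytopes.* The number $2s+1$ comes from the moment curve (Gale, 1963), which plays a similar role in sparse recovery (Donoho and Tanner, 2005). The geometric part of our log-linear lower bound belongs to a line of work by Bárány et al. (1989) and Smorodinsky, Sulovský and Wagner (2008). We prove the version needed here using the sampling method of Clarkson and Shor (1989).

### 1.4 An identity for noise coordinates

One identity underlies both the upper and the lower bounds. From now on, $E_\theta$ refers to drawing $y\sim N(\theta,I_p)$ and then drawing the latent variables from their posterior.

**Lemma 2.** *Take any joint prior on $v$ with a proper posterior. If $\theta_j=0$, then for every bounded measurable $g$,*
$$E_\theta\, g(v)=E_\theta\{g(v)\,y_j^2(\kappa_j+\bar w_j)\}. \tag{3}$$
*In particular, $E_\theta\hat\theta_j^2\le E_\theta w_j$.*

*Proof.* The posterior is proportional to a fixed finite measure multiplied by $\exp(\sum_iw_iy_i^2/2)$. Hence
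$$\frac{\partial}{\partial y_j}E(g\mid y)=y_jE\{g\,(w_j-\bar w_j)\mid y\}.$$
Gaussian integration by parts, applied to $y_jE(g\mid y)$, gives
$$E_\theta(y_j^2g)=E_\theta g+E_\theta\{y_j^2g\,(w_j-\bar w_j)\},$$
which is (3). Taking $g=w_j$ gives $E_\theta w_j=E_\theta(y_j^2w_j\kappa_j)+E_\theta\hat\theta_j^2$. □

The calculation is in the spirit of Stein (1981) and Leung and Barron (2006). Together with Theorem 1(c), it shows that under (2) the total risk on the zero coordinates is at most $2k$, whatever the signals are.

## 2 Minimax risk with few scales

### 2.1 Known sparsity

**Theorem 3.** *For $1\le s\le p$, the angular horseshoe with $k=s$ satisfies*
$$R_s\le 2s\log(p/s)+Cs\sqrt{\log(ep/s)} . \tag{4}$$
*Its posterior distribution satisfies*
$$\sup_{\|\theta\|_0\le s}E_\theta\int\|\vartheta-\theta\|^2\,\Pi(d\vartheta\mid y)\le Cs\log(ep/s).$$

*Proof.* See the appendix. □

No condition is placed on the sizes or positions of the signals. In particular, they may be adjacent on the circle, where the poles interact strongly.

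### 2.2 Unknown sparsity

A prior on $k$ takes the place of the usual prior on $\tau$.

**Theorem 4.** *Let $b\ge2$, and give the number of angles the prior $\Pr(k)=(1-e^{-b})e^{-b(k-1)}$, $k\ge1$. Then, simultaneously for all $1\le s\le p$,*
$$R_s\le2s\log(p/s)+Cs\{b+\sqrt{\log(p/s)}\},\qquad
\sup_{\|\theta\|_0\le s}E_\theta k\le Cs\Big\{1+\frac{\log(p/s)}{b}\Big\}.$$
*Moreover, $\|y-\hat\theta(y)\|^2\le Cbp$ for every $y$.*

*Proof.* See the appendix. □

The choice $b=2$ attains the minimax constant for every sequence $s=o(p)$. Alternatively, let $\omega\to\infty$ arbitrarily slowly and take $b=(\log p)/\omega\ge2$. The constant is then attained for $s\le p^{1-\epsilon}$, for each fixed $\epsilon>0$, and the posterior uses $O(\omega s)$ angles on average. The last assertion of the theorem is a counterpart of the bounded influence of the original horseshoe.

## 3 Lower bounds on the number of scales

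### 3.1 Models with $d$ latent variables

A *$d$-variable model* consists of a Borel set $H\subset\mathbb R^d$, $d\ge1$, and variance functions $v_i:H\to[0,\infty)$. The prior on $\eta\in H$ is arbitrary. It may depend on $s$ and $p$, and it may be improper provided the posterior is proper.

Some restriction on the functions is needed, since one real number can measurably encode $p$ of them. We consider two classes.

- The model is *rational of degree $D\ge1$* if $v_i=P_i/Q_i$, where $P_i,Q_i$ are polynomials of degree at most $D$ and $Q_i>0$ on $H$.
- The model is *log-linear* if $v_i=\exp(\mu_i+a_i^\top\eta)$ for fixed $\mu_i\in\mathbb R$ and $a_i\in\mathbb R^d$. Equivalently, each $\lambda_i$ is a constant times a product of real powers of $d$ shared scales.

Ridge, grouped and global–local priors are log-linear. The angular horseshoe is rational, with $d=k$ and $D=2k$. Indeed, the variables $\eta_l=\tan(\pi u_l/p)$ are independent standard Cauchy, and
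$$v_i=\Big\{\frac1p\sum_{l=1}^k\frac{\cos(\pi i/p)+\eta_l\sin(\pi i/p)}{\sin(\pi i/p)-\eta_l\cos(\pi i/p)}\Big\}^2 .$$

A posterior mean averages over $\eta$, so it could conceivably perform well even if no single $\eta$ separates signal from noise. The next lemma limits this possibility.

**Lemma 5.** *Suppose that $R_s<\infty$ and that $A(\eta)=\{i:v_i(\eta)>3\}$ takes at most $M$ values on $H$. Put*
$$m=s+4R_s+8\log M. \tag{5}$$
*For every $S$ with $|S|\le s$ and every $t>0$, there is an $\eta\in H$ with $|A(\eta)|\le m$ and $v_i(\eta)>t$ for all $i\in S$.*

*Proof.* See the appendix. □

### 3.2 Rational variances

**Theorem 6.** *Let $d<s\le p$. Every prior on a $d$-variable rational model of degree $D$ satisfies*
$$R_s\ge c\,p\,(64^sD^d)^{-1/(s-d)} .$$

*Proof.* See the appendix. □

Thus, for fixed $s\ge2$ and $D\ge2s$, passing from $s$ variables to $s-1$ raises the best possible risk from order $\log p$ to order $p$. The latter is the order obtained with no shrinkage.

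### 3.3 Products of shared scales

**Theorem 7.** *Let $s\le p$ and $d\le2s$. Every prior on a $d$-variable log-linear model satisfies*
$$R_s\ge c\,p\,\Big(\frac{2s+1-d}{s}\Big)^2 .$$

*Proof.* See the appendix. □

The exponents $a_i$ and offsets $\mu_i$ are unrestricted.

## 4 Examples

### 4.1 Polynomial log-variances

**Proposition 8.** *For $1\le s\le p$, the log-linear model*
$$\log v_i=\eta_0+\eta_1i+\dots+\eta_{2s}i^{2s}$$
*carries a proper prior satisfying (4).*

*Proof.* See the appendix. □

This prior imitates a discrete mixture by means of a polynomial with double roots at the active coordinates. It shows that the cutoff $d\le 2s$ in Theorem 7 cannot be raised.

### 4.2 Trading variables for degree

**Proposition 9.** *Let $d<s\le p$, suppose that $d$ divides $s$, and let $D\ge2s$. Some proper prior on a $d$-variable rational model of degree $D$ satisfies*
$$R_s\le C_s\{\log p+pD^{-d/(s-d)}\},$$
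*where $C_s$ depends only on $s$.*

*Proof.* See the appendix. □

By (1) and Theorem 6, this is the exact order of the best risk in these cases, for fixed $s$ and uniformly in $p$ and $D$.

### 4.3 The two thresholds

**Corollary 10.** *Let $p\to\infty$ and $s=o(p)$. Consider priors on $d$-variable models with $R_s=O\{s\log(p/s)\}$.*

1. *If the models are rational of degree $D$, with $2s\le D=p^{o(1)}$, then $d\ge\{1-o(1)\}s$. If also $s\log(64D)\le\frac12\log p$, then $d\ge s$ for all large $p$.*
2. *If the models are log-linear, then $d\ge2s+1-o(s)$. If also $s^3\log p=o(p)$, then $d\ge2s+1$ for all large $p$.*

*In the two classes, $d=s$ and $d=2s+1$ respectively suffice for $R_s=\{2+o(1)\}s\log(p/s)$.*

*Proof.* In part 1 we have $s\log(p/s)=p^{o(1)}$. If $d\le(1-\epsilon)s$ along a subsequence, Theorem 6 gives $R_s\ge cp(64D)^{-1/\epsilon}=p^{1-o(1)}$, a contradiction. Under the extra condition, $d<s$ gives $R_s\ge cp(64D)^{-s}\ge c\sqrt p$, again a contradiction.

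In part 2, Theorem 7 gives $(2s+1-d)_+^2=O\{s^3\log(p/s)/p\}$. This is $o(s^2)$ in general and $o(1)$ under the extra condition.

The last assertion follows from Theorem 3 and Proposition 8. □

## 5 Final Remarks

Independence of the local scales is not needed for the horseshoe's minimax behavior. The same marginal law and the same minimax constant can be obtained from one latent variable per signal. Within the ranges of Corollary 10 this count is optimal among rational models, and restricting to products of scales roughly doubles it.

The results have limits. They concern known noise variance and priors that are conditionally independent across coordinates. The lower bounds use arbitrarily large signals, as the definition of $R_s$ permits. The exact integer thresholds are proved only in the stated ranges of $s$.

The angular horseshoe is invariant under rotations of the circle, but it depends on how the coordinates are arranged around it. We also make no computational claim: a posterior on few angles need not be easy to sample.

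## A Proofs

Write $Z=y-\theta$, $\langle x\rangle=(1+x^2)^{1/2}$, and
$$\ell(v,x)=(1+v)^{-1/2}\exp\Big\{-\frac{x^2}{2(1+v)}\Big\}.$$
With $t=\langle x\rangle/\sqrt{1+v}$ we have $\ell(v,x)\le e^{1/2}\langle x\rangle^{-1}te^{-t^2/2}$. Maximizing $te^{-t^2/2}$ and $t^3e^{-t^2/2}$ gives
$$\ell(v,x)\le\frac2{\langle x\rangle}\min\Big\{1,\frac{1+v}{\langle x\rangle^2}\Big\}. \tag{6}$$
Since $Ee^{Z_j^2/4}=\sqrt2$, Jensen's inequality shows that any family $\mathcal A$ of subsets of $\{1,\dots,p\}$ satisfies
$$E\max_{A\in\mathcal A}\Big\{\sum_{j\in A}Z_j^2-2|A|\log2\Big\}\le4\log|\mathcal A|. \tag{7}$$

**Proof of Theorem 1.** For fixed $i$, the cotangents in (2) are independent standard Cauchy variables. Their sum is Cauchy with scale $k$, which proves (a).

Now fix arbitrary $u_1,\dots,u_k$. The function $f$ is analytic in the upper half-plane, has period $p$, and has negative imaginary part there. It tends to $-\mathrm i\tau$ as the imaginary part of its argument tends to infinity.

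For $t\ge0$, the function $e^{-\mathrm itf}$ is therefore bounded, analytic and periodic. Its average over a horizontal period does not depend on the height, and so equals $e^{-t\tau}$. Letting the height tend to zero proves Boole's identity:
$$f(x)\text{ is Cauchy with scale }\tau\text{ when }x\sim\text{Unif}(0,p). \tag{8}$$

Between consecutive distinct poles, $f$ decreases from $+\infty$ to $-\infty$. The set $\{|f|>t\}$, with the poles included, is thus a union of at most $k$ disjoint open arcs. The number of integers in an arc differs from its length by at most one, so (8) gives (b).

If $\lambda\sim C^+(0,\tau)$, then $E\{\lambda^2/(1+\lambda^2)\}=\tau/(1+\tau)$. Integrating (b) over the levels of $w$ gives $\sum_iw_i\le k+p\tau/(1+\tau)\le2k$. □

The next lemma reduces a risk bound to two prior integrals. Here $P$ denotes the prior on the latent variables.

**Lemma 11.** *Let $S$ contain the support of $\theta$, with $|S|=s$. Let $K$ be a function of the latent variables with $\sum_iw_i\le2K$. Suppose that for all $x\in\mathbb R^S$,*
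$$\int e^K\prod_{i\in S}\ell(v_i,x_i)\,dP\le U\prod_{i\in S}\langle x_i\rangle^{-2}, \tag{9}$$
$$\int\prod_{i\in S}\ell(v_i,x_i)\prod_{j\notin S}(1+v_j)^{-1/2}\,dP\ge L\prod_{i\in S}\langle x_i\rangle^{-2}. \tag{10}$$
*Suppose that $\log(U/L)\le s\Lambda$, where $\Lambda\ge2$, and put $X=\sum_{i\in S}\kappa_iy_i^2$. Then*
$$E_\theta(X+2K\mid y_S)\le2s\Lambda+Cs\sqrt\Lambda\quad\text{for every }y_S, \tag{11}$$
*and $E_\theta\|\hat\theta-\theta\|^2\le2s\Lambda+Cs\sqrt\Lambda$.*

*Proof.* For $j\notin S$, let $r_j=(1+v_j)^{-1/2}e^{w_jy_j^2/2}$. For fixed $v$, the $r_j$ are independent, have mean one, and satisfy $r_j\ge(1+v_j)^{-1/2}$.

Put $G=(1-1/\Lambda)X/2+K$. By Jensen's inequality,
$$E(G\mid y)\le\log\frac{\int e^K\prod_{i\in S}\ell(v_i,y_i/\sqrt\Lambda)\prod_{j\notin S}r_j\,dP}{\int\prod_{i\in S}\ell(v_i,y_i)\prod_{j\notin S}r_j\,dP}.$$
Bound the denominator by (10). Then average over $y_{S^c}$, using Jensen's inequality again and (9). Since $\langle y_i\rangle^2\le\Lambda\langle y_i/\sqrt\Lambda\rangle^2$, we obtain
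$$E_\theta(G\mid y_S)\le s\Lambda+s\log\Lambda.$$
Now $X+2K\le2G/(1-1/\Lambda)\le2G(1+2/\Lambda)$, which gives (11).

For $i\in S$ we have $\hat\theta_i-\theta_i=Z_i-(1-\bar w_i)y_i$, and
$$\sum_{i\in S}(1-\bar w_i)^2y_i^2\le E(X\mid y). \tag{12}$$
The risk on $S$ is therefore at most $\{\sqrt s+(E_\theta X)^{1/2}\}^2$. By Lemma 2, the risk off $S$ is at most $2E_\theta K$. Add these bounds and apply (11). □

**Lemma 12.** *Let $P_k$ be the prior (2), and let $|S|=s$. For all $k\ge1$ and $x\in\mathbb R^S$,*
$$\int\prod_{i\in S}\ell(v_i,x_i)\,dP_k\le5^se^{13\sqrt{sk}}\prod_{i\in S}\langle x_i\rangle^{-2}. \tag{13}$$
*Moreover, $P_s$ satisfies (10) with $L=e^{-Cs}(s/p)^s$.*

*Proof.* Let $\psi(x)=p^{-1}\cot(\pi x/p)$, and let $|x|_p$ be the distance from $x$ to $p\mathbb Z$. Elementary bounds on the sine and cotangent give
$$|\psi(x)|\le\frac1{\pi|x|_p},\qquad|\psi'(x)|\le\frac1{|x|_p^2},\qquad|\psi(x)|\ge\frac1{4|x|}\quad(0<|x|\le\tfrac12).$$
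Write $u_l=n_l+\xi_l$ modulo $p$, with $n_l$ uniform on $\{1,\dots,p\}$ and $\xi_l$ uniform on $(-\frac12,\frac12)$, all independent. Put
$$\nu_i=\#\{l:n_l=i\},\qquad o_i=\sum_{l:n_l=i}\psi(-\xi_l).$$
Thus $o_i$ is the contribution to $f(i)$ from the poles whose nearest integer is $i$.

*Step 1: the other poles.* Define
$$F(x)=\sum_l\psi(x-n_l),\qquad\rho_i=4\nu_i+4\sum_{j\ne i}\frac{\nu_j}{|i-j|_p^2},\qquad B_i=\rho_i+\min_{x\in[i+1/4,\,i+1/2]}|F(x)| .$$
These depend only on $n=(n_1,\dots,n_k)$.

Take $x\in[i+\frac14,i+\frac12]$. If $n_l=j\ne i$, both $i-u_l$ and $x-j$ lie within $\frac12$ of $i-j$ modulo $p$. Hence
$$|\psi(i-u_l)-\psi(x-j)|\le4/|i-j|_p^2.$$
Also $|\psi(x-i)|\le4$. It follows that, for every value of $\xi$,
$$|f(i)-o_i|\le B_i,\qquad 4\nu_i\le B_i. \tag{14}$$

We have $\sum_i\rho_i\le4k(1+\pi^2/3)\le18k$. By (8), applied to $F$, the set $\{|F|>t/2\}$ has length at most $4k/(\pi t)$. Therefore
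$$\#\{i:B_i>t\}\le\frac{36k}t+\frac{16k}{\pi t}\le\frac{42k}t,$$
and the $j$th largest $B_i$ is at most $42k/j$. Using $\log(1+z)\le\sqrt z$ and $\int_0^\infty\log(1+a^2/z^2)\,dz=\pi a$, we get
$$\sum_{i\in S}\log(1+B_i)\le13\sqrt{sk},\qquad\sum_{i=1}^p\log(1+B_i^2)\le42\pi k. \tag{15}$$

*Step 2: the upper bound.* Put $a=\langle x_i\rangle$. By (6) and (14),
$$\ell(v_i,x_i)\le\frac2a\Big\{\frac{\sqrt2(1+B_i)}a+2\min\Big(1,\frac{o_i^2}{a^2}\Big)\Big\}. \tag{16}$$
Given $n$, the right sides of (16) are independent over $i$, and $o_i$ is a sum of $\nu_i$ independent symmetric terms. Truncating each term at $a$ gives
$$E\{\min(1,o_i^2/a^2)\mid n\}\le\nu_iE\min\{1,\psi(\xi_1)^2/a^2\}\le\frac{4\nu_i}{\pi a}\le\frac{B_i}{\pi a}.$$
So the right side of (16) has conditional mean at most $5(1+B_i)/a^2$. Multiplying over $S$ and using (15) proves (13).

*Step 3: the lower bound.* Let $k=s$. Restrict to the event that $n_1,\dots,n_s$ enumerate $S$, which has probability $s!/p^s\ge\{s/(ep)\}^s$. For $j\notin S$ we then have $o_j=0$, so (14) and (15) give
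$$\prod_{j\notin S}(1+v_j)^{-1/2}\ge e^{-21\pi s}.$$

For $i\in S$, put $T_i=\langle x_i\rangle+B_i$. Require the offset of the pole at $i$ to satisfy $1/(8T_i)\le|\xi|\le1/(4T_i)$. These events are independent and have probabilities $1/(4T_i)$.

On their intersection $T_i\le|o_i|\le3T_i$. Hence $\langle x_i\rangle\le|f(i)|\le4T_i$ and $\ell(v_i,x_i)\ge e^{-1/2}/(5T_i)$. Each $i\in S$ therefore contributes a factor of at least
$$\frac1{33T_i^2}\ge\frac1{33\langle x_i\rangle^2(1+B_i)^2}.$$
By (15), $\prod_{i\in S}(1+B_i)^2\le e^{26s}$. This proves (10) with the stated $L$. □

**Proof of Theorem 3.** Enlarge the support of $\theta$ to a set $S$ of size $s$. By Theorem 1(c) and Lemma 12, Lemma 11 applies with $K=s$ and $\Lambda=\log(p/s)+C$. This proves (4).

Given $v$ and $y$, the posterior coordinates are $N(w_iy_i,w_i)$. The posterior expected loss, given $v$ and $y$, is thus at most
$$2s+2\sum_{i\in S}Z_i^2+2X+\sum_{j\notin S}w_jZ_j^2 .$$
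With $t=4\log(p/s)$, the last sum is at most $2st+\sum_j(Z_j^2-t)_+$. Also
$$E(Z_j^2-t)_+\le4Ee^{(Z_j^2-t)/4}=4\sqrt2\,s/p.$$
The second assertion now follows from (11). □

**Proof of Theorem 4.** Take $K=(b-1)k$, so that $\sum_iw_i\le2K$. By (13) and the inequality $13\sqrt{sk}\le k/2+169s/2$, condition (9) holds with
$$U=e^b5^s\sum_{k\ge1}e^{-k+13\sqrt{sk}}\le e^{b+Cs}.$$
Keeping only the term $k=s$ gives (10) with $L=e^{-b(s-1)-Cs}(s/p)^s$.

Lemma 11 therefore applies with $\Lambda=\log(p/s)+b+C$. It gives the risk bound, and (11) gives the bound on $E_\theta k$. For the last assertion, take $S=\{1,\dots,p\}$ in (11) and (12). □

**Proof of Lemma 5.** Let $\theta_i=T$ on $S$ and $\theta_i=0$ elsewhere. Put $A'=A(\eta)\setminus S$.

For $j\notin S$, apply (3) with $g=1\{v_j>3\}$. On this event $\kappa_j<\frac14$, and always $\bar w_j\le\frac14+\bar w_j^2$. Summing over $j\notin S$ and then using (7) gives
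$$E_\theta|A'|\le\tfrac12E_\theta\sum_{j\in A'}Z_j^2+R_s\le(\log2)E_\theta|A'|+2\log M+R_s .$$
Hence $E_\theta|A'|\le3.3(R_s+2\log M)$.

For $i\in S$ we have $\hat\theta_i-\theta_i=\bar w_iZ_i-(1-\bar w_i)T$, so $TE_\theta\kappa_i\le1+\sqrt{R_s}$. By Markov's inequality, the event that $v_i>t$ for all $i\in S$ has probability at least $0.9$ when $T$ is large. Some $\eta$ in this event must have $|A'|\le4(R_s+2\log M)$. □

**Two counting facts.** The first is Warren's (1968) theorem, in the form given by Goldberg and Jerrum (1995). If $N\ge d$, then $N$ real polynomials of degree at most $D$ in $d$ variables realize at most
$$(8eDN/d)^d \tag{17}$$
sign patterns in $\{-,0,+\}^N$.

For the second, let $V\subset\{1,\dots,p\}$. Suppose that each $S\subset V$ with $|S|\le s$ is assigned a set $A_S\supset S$ of size at most $m$, where $m\le|V|$. Draw $i_1,\dots,i_N$ independently and uniformly from $V$, with $N\ge s$.

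Call an $s$-subset $I$ of $\{1,\dots,N\}$ *isolated* if, for $S=\{i_n:n\in I\}$, no $i_n$ with $n\notin I$ lies in $A_S$. Conditioning on the draws in $I$ shows that this has probability at least $(1-m/|V|)^{N-s}$. So some sample has at least
$$\binom Ns\Big(1-\frac m{|V|}\Big)^{N-s} \tag{18}$$
isolated sets.

**Proof of Theorem 6.** Put $\Gamma=(64^sD^d)^{1/(s-d)}$. We may assume $R_s<\infty$. By (1), we may also assume $\Gamma<p/s$, so that $d\log D\le s\log(p/s)$.

The set $A(\eta)$ is determined by the signs of the polynomials $P_i-3Q_i$. By (17), we can take
$$\log M\le d\log D+s\log(8ep/s)\le Cs\log(ep/s).$$
Then (1) and (5) give $m\le CR_s$. It remains to show that $m\ge p/(2\Gamma)$, and for this we may assume $m\le p$.

Use Lemma 5 with $t=3$ to choose sets $A_S=A(\eta_S)$. Put $q=\lfloor p/m\rfloor$, $N=sq$ and $V=\{1,\dots,p\}$. Each isolated set is the set of positive entries of a sign pattern of the $N$ polynomials $P_{i_n}-3Q_{i_n}$. Hence (17) and (18) give
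$$q^se^{-s}\le\binom{sq}s\Big(1-\frac1q\Big)^{s(q-1)}\le\Big(\frac{8eDsq}d\Big)^d\le(8Dq)^de^s,$$
where $0^0=1$ and the last step uses $(s/d)^d\le e^{s-d}$. Therefore $q^{s-d}\le e^{2s}(8D)^d\le64^sD^d$, and $p/m\le2q\le2\Gamma$. □

Theorem 7 needs a finer count. Call a subset of a finite point set *separable* if some affine function is positive on it and negative on the remaining points.

**Lemma 13.** *Let $0\le r<s$ be integers, and put $g=s-r$ and $N=s+\lceil128s^2/g\rceil$. Among any $N$ labelled points in $\mathbb R^{2r+1}$, at most $e^{-g}\binom Ns$ subsets of size $s$ are separable.*

*Proof.* Put $\Delta=2r+1$. A small perturbation preserves all separations, so assume that the points $z_1,\dots,z_N$ are in general position.

We use the Dehn–Sommerville equations and the upper bound theorem in the following form (McMullen, 1970; Ziegler, 1995, Chapter 8). For a simplicial $\Delta$-polytope with at most $N$ vertices,
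$$\sum_Jx^{\Delta-|J|}=\sum_{j=0}^\Delta h_j(1+x)^{\Delta-j},\qquad 0\le h_j=h_{\Delta-j}\le\binom Nj\quad(j\le r). \tag{19}$$
The first sum runs over the vertex sets of proper faces, including the empty face.

*Step 1: a canonical separator.* For a separable $s$-set $I$, let $\phi_I$ be the affine function with the smallest Euclidean coefficient norm subject to
$$\phi(z_n)\ge1\quad(n\in I),\qquad\phi(z_n)\le0\quad(n\notin I).$$
By the Karush–Kuhn–Tucker conditions and Carathéodory's theorem for cones, at most $\Delta+1$ active constraints certify optimality. Denote their index sets by $J_I\subset I$ and $J_I'\subset I^c$. Deleting any of the other constraints leaves the unique minimizer unchanged. The set $J_I$ is nonempty because $\phi_I\neq0$, and $|J_I|\le\Delta$ because $\phi_I$ is not constant.

*Step 2: random deletion.* Put $x=2s/g\ge2$. Delete each point independently with probability $1/x$, and let $W$ be the set of remaining indices. Let $\mathcal E_I$ be the event that $J_I\cup J_I'\subset W$ and $W\cap I=J_I$. Since $\Delta+1\le2s$ and $(1-1/x)^x\ge\frac14$,
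$$\Pr(\mathcal E_I)\ge4^{-g}x^{-(s-|J_I|)}. \tag{20}$$

On $\mathcal E_I$, the pair $(W,J_I)$ determines $\phi_I$, as the minimizer with positive constraints on $J_I$ and nonpositive constraints on $W\setminus J_I$. It therefore determines $I=\{n:\phi_I(z_n)>0\}$.

Also, $\phi_I=1$ on $J_I$ and $\phi_I\le0$ on $W\setminus J_I$. If $|W|\ge\Delta+1$, this makes $J_I$ the vertex set of a proper face of the convex hull of the remaining points. If $|W|\le\Delta$, enlarge $W$ to $\Delta+1$ points, and the same holds for the resulting simplex.

So for every $W$, (19) and the bound $(1+1/x)^\Delta\le e^g$ give
$$\sum_I1_{\mathcal E_I}\,x^{s-|J_I|}\le e^g\sum_{j=0}^\Delta h_jx^{s-j}\le2e^g\sum_{j=0}^r\binom Njx^{s-j}. \tag{21}$$

*Step 3: summation.* For $1\le j\le s$, the ratio of $\binom N{j-1}x^{s-j+1}$ to $\binom Njx^{s-j}$ is at most $xs/(N-s)\le1/64$. The last sum in (21) is therefore at most $\frac{64}{63}64^{-g}\binom Ns$. Taking expectations in (21) and using (20), the number of separable $s$-sets is at most
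$$\frac{128}{63}\Big(\frac e{16}\Big)^g\binom Ns\le e^{-g}\binom Ns.\qquad\square$$

**Proof of Theorem 7.** Assume $R_s<\infty$. The set $A(\eta)$ is determined by the signs of $p$ affine functions. Listing each twice, so that (17) applies, shows that we can take $M\le(16ep/d)^d\le(8ep/s)^{2s}$. Thus $m\le CR_s$ by (1) and (5).

Fix a nonempty $S$ with $|S|\le s$. Apply Lemma 5 with $t\to\infty$, and pass to a subsequence along which $A(\eta)$ equals a fixed set $A_S$. Along it, $a_i^\top\eta\to\infty$ for $i\in S$, while $a_j^\top\eta$ is bounded above for $j\notin A_S$.

Consequently there is no relation $\sum_{i\in S}\alpha_ia_i=\sum_{j\notin A_S}\beta_ja_j$ with $\alpha,\beta\ge0$ and $\alpha\ne0$. By Farkas' lemma, some $\zeta_S\in\mathbb R^d$ satisfies
$$a_i^\top\zeta_S>0\quad(i\in S),\qquad a_j^\top\zeta_S\le0\quad(j\notin A_S). \tag{22}$$
In particular, no $a_i$ is zero. We can therefore choose $\zeta$ such that $V=\{i:a_i^\top\zeta>0\}$ has at least $p/2$ elements.

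The points $a_i/(a_i^\top\zeta)$, $i\in V$, lie in an affine space of dimension $d-1$. Embed that space in $\mathbb R^{2r+1}$, where $r=\lfloor(d-1)/2\rfloor<s$, and take $g$ and $N$ from Lemma 13.

If $m\ge p/2$, the theorem follows from $m\le CR_s$. Otherwise, sample from $V$ as in (18). By (22), each isolated set has an affine function that is positive on it and nonpositive on the other sampled points. Subtracting a small constant shows that it is separable. Lemma 13 and (18) now give
$$(1-2m/p)^{N-s}\le e^{-g}.$$
Since $N-s\le129s^2/g$,
$$\frac{2m}p\ge1-\exp\Big(-\frac{g^2}{129s^2}\Big)\ge\frac{g^2}{130s^2}.$$
Finally, $g\ge(2s+1-d)/2$ and $m\le CR_s$. □

**Proof of Proposition 8.** Draw a uniform $s$-subset $A$ of $\{1,\dots,p\}$, and independent $\lambda_i\sim C^+(0,1)$ for $i\in A$. Let $h$ be the polynomial of degree less than $s$ with $h(i)=\log\lambda_i^2$ on $A$. Let $\eta$ be the coefficient vector of
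$$h(x)-\Big\{\log p+\max_{1\le j\le p}|h(j)|\Big\}\prod_{i\in A}(x-i)^2 .$$
Then $v_i=\lambda_i^2$ on $A$ and $v_j\le1/p$ off $A$. In particular, $\sum_iw_i\le s+1\le2s$.

For $\lambda\sim C^+(0,1)$,
$$c\langle x\rangle^{-2}\le E\,\ell(\lambda^2,x)\le C\langle x\rangle^{-2}.$$
The upper bound follows from (6). The lower bound follows by restricting to $\langle x\rangle\le\lambda\le2\langle x\rangle$. For $v\le1$, (6) also gives $\ell(v,x)\le4\langle x\rangle^{-2}$.

Conditioning on $A$ now proves (9) with $K=s$ and $U=e^{Cs}$. The event $A=S$ has probability at least $\{s/(ep)\}^s$, and on it $\prod_{j\notin S}(1+v_j)^{-1/2}\ge e^{-1/2}$. This proves (10) with $L=e^{-Cs}(s/p)^s$. Apply Lemma 11. □

**Proof of Proposition 9.** Put
$$r=s/d,\qquad n=\min\{p,\lfloor(D/2s)^{1/(r-1)}\rfloor\},\qquad m=s\lceil p/n\rceil.$$
Divide the coordinates into $n$ blocks of size at most $\lceil p/n\rceil$, and let $\beta(i)$ be the block containing $i$. Assign a distinct integer $z(a)$ to each $a\in\{1,\dots,n\}^r$. With $\delta=(4psn^{r-1})^{-1/2}$, define
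$$v_i(\eta)=\delta^2\sum_{l=1}^d\ \sum_{a\ni\beta(i)}\{\eta_l-z(a)\}^{-2}$$
for $\eta$ with non-integer entries. There are at most $sn^{r-1}$ terms, so the model is rational of degree $D$.

Set $\eta_l=z(a_l)+\delta/\lambda$, where $a_1,\dots,a_d$ are $r$-tuples and $\lambda\ge1$. Let $A$ be the union of the blocks listed in these tuples. There are $n^s$ choices of tuples, each has $|A|\le m$, and every support $S$ with $|S|\le s$ lies in some such $A$. By the choice of $\delta$,
$$\lambda^2\le1+v_i\le(d+2)\lambda^2\quad(i\in A),\qquad v_j\le1/p\quad(j\notin A).$$

Give $(a_1,\dots,a_d,\lambda)$ the proper prior with density proportional to $\lambda^{|A|-m-2}$. Put
$$X=\sum_{i\in S}\kappa_iy_i^2,\qquad Y=\sum_{j\notin S}w_jZ_j^2,\qquad W=\max_A\sum_{j\in A}Z_j^2+\frac{\|Z\|^2}p .$$
Then $0\le Y\le W$, and (7) gives $EW\le C(m+s\log n)$.

The posterior density is proportional to $\lambda^{-m-2}e^{-X/2+Y/2}$ times a factor between $e^{-1/2}(d+2)^{-m/2}$ and $1$. Always $X\ge\|y_S\|^2/\{(d+2)\lambda^2\}$, while $X\le\|y_S\|^2/\lambda^2$ if $A\supset S$. Writing $\mathcal I(t)=\int_1^\infty\lambda^{-m-2}e^{-t/\lambda^2}d\lambda$, we obtain
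$$E(e^{X/4}\mid y)\le n^se^{(1+W)/2}(d+2)^{m/2}\,\frac{\mathcal I\{\|y_S\|^2/(4d+8)\}}{\mathcal I(\|y_S\|^2/2)}.$$
A change of variables gives $\mathcal I(\gamma t)\ge\gamma^{-(m+1)/2}\mathcal I(t)$ for $\gamma\ge1$. The last ratio is therefore at most $(2d+4)^{(m+1)/2}$, and Jensen's inequality gives $E_\theta X\le C_s(m+\log n)$.

By convexity of the loss,
$$E_\theta\|\hat\theta-\theta\|^2\le2s+2E_\theta X+EW\le C_s(p/n+\log n).$$
Since $1/(r-1)=d/(s-d)$, this is the stated bound. □
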